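# A Short Convergence Proof for Hierarchical Split Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hierarchical split federated learning (HierSFL) trains a model across clients, edge servers and a cloud, averaging the two sides of the model at different rates. Zhang *et al.* derive a non-convex convergence bound for it from four lemmas. We give a proof that rests on one triangle inequality and one completed square, and that separates neither the two sub-models nor the two time scales. The published bound needs a correction, because its right-hand side can be negative at small learning rates. Our theorem holds at every learning rate $\eta$. It gives the published inequality, with the same constants and one term fewer, whenever $L\eta\tau_1\tau_2\ge1$, where $L$ is the smoothness constant and $\tau_1,\tau_2$ are the aggregation periods. Below this threshold it changes one coefficient. Explicit examples show that neither the threshold nor the changed coefficient can be improved uniformly in $\tau_1,\tau_2$.**

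## I. Introduction

Split federated learning (SFL) lets weak devices train a large model by handing its later layers to a server. In the HierSFL algorithm of Zhang *et al.* [1], edge servers average the server-side layers after each iteration and the client-side layers after every $\tau_1$ iterations. A cloud averages all layers after every $\tau_1\tau_2$ iterations. Theorem 1 of [1] bounds the mean square gradient at the cloud models. Its derivation combines a descent lemma with three estimates: one for the client-side displacement, one for the server-side displacement, and one for an inner product over both time scales. Their proofs are deferred to an online supplement, which we have not consulted.

Several earlier analyses are close to this one. Zhou and Cong [2] apply smoothness across a whole round of local SGD, and the constant $(\tau-1)(2\tau-1)/6$ used below already appears there. Hierarchical bounds at the cloud models are given in [3, Theorem 3.2] and [4]. They assume identically distributed data and small learning rates, and they track both levels of aggregation. The shortest related proof that we know is that of Yu, Yang and Zhu [5], which unrolls the local updates and uses bounded gradients. Bounds of that type are known for hierarchical averaging [3, Theorem 3.1], multi-tier SFL [6], and SFL with moving cut layers [7]. They control a different quantity, the gradient at virtual averages over all iterations, and require $\eta\le1/L$.

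These results leave three questions about the bound of [1]. **(1)** Must a proof distinguish the two sub-models or the two time scales? **(2)** At which learning rates is the bound valid? **(3)** Is its dependence on the cut layer needed?

We answer **(1)** and **(3)** in the negative. Averaging preserves the mean of the models and cannot move them farther, in mean square, from the last cloud model. Nothing else about edge aggregation is needed. As for **(2)**, the theorem is stated in [1] without a condition on $\eta$, and **in that generality it is false**. There are two natural repairs: assume $L\eta\tau_1\tau_2\ge1$, or delete the negative term of the bound. We prove one inequality that contains both.

The tools are standard. The descent step and the completed square follow [2], [5], and treating aggregation as a linear map on the list of models is customary in decentralized SGD [8]. A bound that ignores intermediate averaging appears in [3, Theorem 3.1], and preservation of the mean under layer-wise merging is used in [7, Lemma 1]. Our contribution is the correction, together with the observation that one contraction estimate gives the exact constants of [1].

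Section II writes HierSFL as a single recursion. Section III contains the complete proof, Section IV gives the counterexamples, and Section V concludes.

## II. Hierarchical Split Federated Learning Systems

### A. Learning Problem

A model $\mathbf x=[\mathbf x_r,\mathbf x_s]\in\mathbb R^d$ has a client side $\mathbf x_r$, consisting of its first $L_c$ layers, and a server side $\mathbf x_s$. Client $n$ has the loss $f_n(\mathbf x)=\mathbb E_{\xi_n}[\tilde f_n(\mathbf x;\xi_n)]$, where $\xi_n$ is a random mini-batch. The objective is

$$
f(\mathbf x)=\frac1N\sum_{n=1}^N f_n(\mathbf x). \tag{1}
$$

Its minimum value is $f^*$, and we write $\Delta=f(\mathbf x^0)-f^*$ for the initial gap.

### B. Client-Edge-Cloud Recursion

The clients are partitioned into groups, one per edge server. Put $\tau=\tau_1\tau_2$. We number the iterations of a cloud round by the single index $t=\tau_1t_2+t_1$, where $0\le t_1<\tau_1$ and $0\le t_2<\tau_2$. Round $k$ has three parts.

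*1) Initialization:* The full model $\mathbf w_n^0$ of every client is set to the cloud model $\mathbf x^k$.

*2) Training and Edge Aggregation:* Forward and backward propagation produce a stochastic gradient $\mathbf g_n^t$ of $f_n$ at $\mathbf w_n^t$. The lists $\mathbf w^t=(\mathbf w_n^t)_{n=1}^N$ and $\mathbf g^t=(\mathbf g_n^t)_{n=1}^N$ satisfy

$$
\mathbf w^{t+1}=P_t(\mathbf w^t-\eta\,\mathbf g^t),\qquad 0\le t<\tau. \tag{2}
$$

Here $P_t$ replaces each server-side coordinate by its mean over the group. If $\tau_1$ divides $t+1$, it does the same to each client-side coordinate.

*3) Cloud Aggregation:* The next cloud model is $\mathbf x^{k+1}=\bar{\mathbf w}^{\tau}$, where a bar denotes the mean over all $N$ clients.

This is the algorithm of [1, Eqs. (2)–(7)]. The server-side copies within a group always agree, so averaging their gradients is the same as averaging their updated values. The cloud weights each group by its size, so it computes the mean over all clients. The synchronous variant in [1, Corollary 1] also has the form (2), with $P_t$ equal to the identity unless $\tau_1$ divides $t+1$.

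## III. Convergence Analysis of HierSFL

### A. Preliminaries

Let $\sigma^2=\sum_l\sigma_l^2$ and $G^2=\sum_lG_l^2$ be the sums, over all layers, of the layer-wise constants in [1].

**Assumption 1.** *(Smoothness). Each $\nabla f_n$ is $L$-Lipschitz.*

**Assumption 2.** *(Gradient Noise). Conditionally on everything before iteration $t$, the vector $\mathbf g_n^t$ has mean $\nabla f_n(\mathbf w_n^t)$ and mean square deviation at most $\sigma^2$.*

**Assumption 3.** *(Gradient Size). For all $n$ and $\mathbf x$, we have $\|\nabla f_n(\mathbf x)\|\le G$.*

The analysis in [1] is for IID data [1, Sec. IV-A], meaning $f_n=f$ as in [4]. In that setting Assumption 1 is exactly the smoothness assumption of [1]. Our wording also admits unequal losses, for which smoothness of $f$ alone is insufficient (Section IV-C). The bounds in Assumptions 2 and 3 follow by adding the client-side and server-side bounds of [1]. Unbiasedness is implicit in the mini-batch sampling there.

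Write

$$
h=L\eta\tau,\qquad M^2=G^2+\sigma^2,\qquad M_r^2=\sum_{l\le L_c}(G_l^2+\sigma_l^2),\qquad A_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\mathbf x^k)\|^2 .
$$

In this notation, Theorem 1 of [1] asserts that

$$
A_K\le\frac{2\Delta}{\eta\tau K}-G^2+(h+L^2\eta^2C)M^2+L^2\eta^2DM_r^2, \tag{3}
$$

where $C$ and $D$ are given by the plus and the minus sign, respectively, in

$$
\frac{\tau_1^2(\tau_2-1)(2\tau_2-1)}6+\frac{(\tau_1-1)(2\tau_1-1)}6\pm\frac{\tau_1(\tau_2-1)(\tau_1-1)}2 .
$$

The three fractions are the means of $(\tau_1t_2)^2$, $t_1^2$ and $2\tau_1t_2t_1$ over all pairs $(t_1,t_2)$. Thus $C$ and $D$ are the means of $(\tau_1t_2\pm t_1)^2$, and so

$$
C=\frac1\tau\sum_{t=0}^{\tau-1}t^2=\frac{(\tau-1)(2\tau-1)}6\le\frac{\tau^2}3,\qquad D\ge0. \tag{4}
$$

### B. Convergence Proof

For a list $\mathbf v$ of $N$ random vectors, we use the $L^2$ norm

$$
\|\mathbf v\|_{\rm rms}=\Big(\frac1N\sum_{n=1}^N\mathbb E\|\mathbf v_n\|^2\Big)^{1/2},
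$$

and we write $\mathbf v-\mathbf x$ for the list $(\mathbf v_n-\mathbf x)_{n=1}^N$.

**Lemma 1.** *(Motion Within a Round). In round $k$, for $0\le t\le\tau$,*

$$
\mathbf x^{k+1}=\mathbf x^k-\eta\sum_{j=0}^{\tau-1}\bar{\mathbf g}^j,\qquad \|\mathbf w^t-\mathbf x^k\|_{\rm rms}\le\eta tM. \tag{5}
$$

*Proof.* Replacing real numbers $c_i$ by their mean preserves their sum. By convexity, it does not increase $\sum_i(c_i-c)^2$ for any $c$. Apply these facts to each coordinate and each group in (2). The first gives $\bar{\mathbf w}^{t+1}=\bar{\mathbf w}^t-\eta\bar{\mathbf g}^t$. The second gives

$$
\|\mathbf w^{t+1}-\mathbf x^k\|_{\rm rms}\le\|\mathbf w^t-\mathbf x^k-\eta\mathbf g^t\|_{\rm rms}\le\|\mathbf w^t-\mathbf x^k\|_{\rm rms}+\eta M,
$$

since $\mathbb E\|\mathbf g_n^t\|^2\le G^2+\sigma^2$ by Assumptions 2 and 3. Both claims follow by induction from $\mathbf w_n^0=\mathbf x^k$. ∎

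In particular, all iterates have finite second moments, so the expectations below are finite.

**Theorem 1.** *(Non-Convex Convergence at Any Learning Rate). Under Assumptions 1 to 3, for every $\eta>0$ and $K\ge1$, both HierSFL and its synchronous variant satisfy*

$$
A_K\le\frac{2\Delta}{\eta\tau K}-\min\{1,h\}\,G^2+(h+L^2\eta^2C)M^2. \tag{6}
$$

*Proof.* Fix a round $k$. Put $\mathbf a=\nabla f(\mathbf x^k)$ and $\mathbf m^t=\frac1N\sum_n\nabla f_n(\mathbf w_n^t)$. Since $f$ is $L$-smooth, the identity in (5) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
f(\mathbf x^{k+1})-f(\mathbf x^k)
&\le\langle\mathbf a,\mathbf x^{k+1}-\mathbf x^k\rangle+\frac L2\|\mathbf x^{k+1}-\mathbf x^k\|^2\\
&\le\frac\eta2\sum_{t=0}^{\tau-1}\Big(h\|\bar{\mathbf g}^t\|^2-2\langle\mathbf a,\bar{\mathbf g}^t\rangle\Big).
\end{aligned} \tag{7}
$$

Conditionally on everything before iteration $t$, the vectors $\mathbf a$ and $\mathbf m^t$ are fixed, and $\bar{\mathbf g}^t$ has mean $\mathbf m^t$. Convexity of the squared norm and the three assumptions give

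$$
\mathbb E\|\mathbf m^t-\mathbf a\|^2\le L^2\|\mathbf w^t-\mathbf x^k\|_{\rm rms}^2,\qquad
\mathbb E\|\bar{\mathbf g}^t-\mathbf m^t\|^2\le\sigma^2,\qquad
\|\mathbf m^t\|^2\le G^2 .
$$

Completing the square and using (5), we obtain

$$
\begin{aligned}
\mathbb E\big[h\|\bar{\mathbf g}^t\|^2-2\langle\mathbf a,\bar{\mathbf g}^t\rangle\big]
&\le h\sigma^2+\mathbb E\big[h\|\mathbf m^t\|^2-2\langle\mathbf a,\mathbf m^t\rangle\big]\\
&=h\sigma^2+\mathbb E\big[(h-1)\|\mathbf m^t\|^2+\|\mathbf m^t-\mathbf a\|^2-\|\mathbf a\|^2\big]\\
&\le h\sigma^2+\max\{h-1,0\}\,G^2+L^2\eta^2t^2M^2-\mathbb E\|\mathbf a\|^2 .
\end{aligned} \tag{8}
$$

Take expectations in (7), insert (8), and sum over $k$. By (4) and $f(\mathbf x^K)\ge f^*$,

$$
-\Delta\le\frac{\eta\tau K}2\Big(h\sigma^2+\max\{h-1,0\}\,G^2+L^2\eta^2CM^2-A_K\Big).
$$

This is (6), because $\max\{h-1,0\}=h-\min\{1,h\}$. ∎

The last line of (8) explains the term $-G^2$ in (3). One may replace $\|\mathbf m^t\|^2$ by its upper bound $G^2$ only when its coefficient $h-1$ is nonnegative.

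**Corollary 1.** *Under Assumptions 1 to 3:*

1. *If $h\ge1$, then (3) holds, even without its last term.*
2. *For every $\eta>0$, (3) holds once $-G^2$ is deleted, again without its last term.*
3. *If $\eta=1/(L\tau\sqrt K)$, then $A_K\le(2L\Delta+\sigma^2)/\sqrt K+M^2/(3K)$.*

*Proof.* Each statement follows by substituting in (6) and using (4). ∎

The bound for the synchronous variant in [1, Corollary 1] is (3) with $M_r$ replaced by $M$, since the constant $E$ there equals $C+D$. The first two statements therefore apply to it as well.

## IV. Counterexamples and Comparisons

This section shows why the statement of [1] has to be qualified. The proof above does not depend on it.

### A. Example Settings

Each side of the model is a single real number, and the losses depend only on the server-side number $v$. Gradients are exact, so $\sigma=M_r=0$. The global loss is the Huber function $H$ determined by

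$$
H(0)=0,\qquad H'(v)=\max\{-4,\min\{v,4\}\}.
$$

It has $L=1$ and $f^*=0$.

### B. Effect of the Learning Rate

Take $f_n=H$ for every $n$, and $G=4$. All assumptions of [1] hold, and the data are IID. The right-hand side of (3) is

$$
\frac{2\Delta}{\eta\tau K}+16\,(h+L^2\eta^2C-1).
$$

If $h+L^2\eta^2C<1$, this is negative for large $K$, whereas $A_K\ge0$. Since $L^2\eta^2C\le h^2/3$, inequality (3) fails for every choice of $\tau_1,\tau_2$ when $h\le0.79$.

For $\tau_1=\tau_2=1$ we have $C=0$, and (3) fails at every $h<1$. Hence $h\ge1$ is the weakest condition on $h$ alone under which (3) is valid. The same example shows that, at any $h\le1$, the coefficient $\min\{1,h\}$ in (6) cannot be replaced by a larger number depending only on $h$.

For fixed $\tau\ge2$, we neither prove nor refute (3) in the range $h<1\le h+L^2\eta^2C$, which lies inside $0.79<h<1$. Theorem 1 does hold in that range.

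### C. Effect of Unequal Local Losses

Outside the IID setting, Assumption 1 cannot be weakened to $L$-smoothness of $f$, even at $h=1$. Take two clients under separate edge servers, with $f_1=H+\phi$ and $f_2=H-\phi$. Choose $\phi'$ continuous and compactly supported, with

$$
|\phi'|\le6,\qquad \phi'(4)=1,\qquad \phi'(1.5)=-6,\qquad \phi'(2.5)=6 .
$$

Then $f=H$, and we may take $G=10$. Let $\tau_1=2$, $\tau_2=1$ and $\eta=1/2$, so that $h=1$ and $C=1/2$. Starting from $v=4$, the two models move as

$$
4\to1.5\to3.75,\qquad 4\to2.5\to4.25 .
$$

Every cloud round therefore returns to $v=4$, and $A_K=16$. The right-hand side of (3) is $16/K+12.5$, which is smaller than $16$ for $K\ge5$.

### D. Comparison of Split Depths and Aggregation Frequencies

In [1], the term $L^2\eta^2DM_r^2$ is the theoretical reason for preferring a shallow cut and frequent server-side averaging. Theorem 1 removes this term for every cut and for both schedules. Comparing its values therefore does not establish either preference. This does not affect the experiments of [1], or the cut-dependent bounds of [6], [7] for other systems.

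## V. Conclusion

A HierSFL iteration is a gradient step followed by an averaging map that preserves the mean and does not increase the mean square distance to the last cloud model. This fact and one completed square give a convergence bound at every learning rate. The bound strengthens Theorem 1 of [1] when $L\eta\tau_1\tau_2\ge1$ and corrects it below that threshold, where the published statement fails in general.
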